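# Counterfactual harm in the long run

Claude

*Autonomous unpublished manuscript*

## Abstract

An action can change which good and bad days a person goes on to have without changing how many they can expect. Counterfactual harm counts this reshuffling, so the harm of a single action can grow without bound with the horizon, and a harm-averse agent may refuse to act. We ask when factual data can rule this out. In a finite Markov decision process the answer involves an arithmetic quantity: the distance $\delta$ from the stationary distribution to one that splits into parts of equal probability. We show that, in every structural causal model, the transition probabilities determine the harm of $K$ interventions over $T$ steps up to an error of order $\sqrt{\min\{T,K/\delta\}}$. This order is attained for every stationary distribution. The main step is a result about Markov chains: every representation of an $n$-state chain with mixing time $\tau$ by i.i.d. random maps coalesces in expected time at most $n^{O(\log n)}\tau/\delta$.

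## 1 Introduction

Many decisions that we delegate to algorithms have consequences that unfold over years. Richens, Beard and Thompson [1] measure the harm of a decision by comparing the utility a person receives with the utility they would have received under a default policy, and counting only the shortfalls. This comparison depends on the structural causal model (SCM) of the environment, and they argue that objectives built from factual statistics cannot replace it. Experiments do not identify the SCM. We therefore need to know how much harm can be hidden from them, and whether it accumulates over time.

For example, consider two chronic conditions in which each day is independently good, fair or bad. The probabilities are $(0.4,0.5,0.1)$ for condition 1 and $(0.4,0.3,0.3)$ for condition 2. Patients care only about their number of good days. A one-off treatment makes tomorrow good and leaves the distribution of later days unchanged. In both conditions it gains $0.6$ good days on average, and the distributions of utility are identical. Yet for condition 1 there is an SCM in which the expected harm over $T$ days grows like $0.18\sqrt T$, so that any harm-averse agent withholds the treatment once the horizon is long enough. For condition 2 the expected harm is below $2.8$ days at every horizon, in every SCM on these three states. The relevant difference is that the probabilities of condition 1 can be split into equal parts: $0.4+0.1=0.5$.

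Condition 1 is a formal version of the *paralysis argument* of Mogensen and MacAskill [2], who observe that giving extra weight to harms makes it hard to justify any action with remote consequences. Condition 2 shows that factual data can sometimes limit this effect. This raises three questions.

- **Question 1.** Which part of the harm of a policy is determined by factual data?
- **Question 2.** When can the remainder be bounded independently of the horizon, without knowing the SCM?
- **Question 3.** How large can the remainder be?

Section 2 sets up the model, and section 3 isolates the factual part of harm. Section 4 contains our main result, which bounds how long any SCM can keep the factual and counterfactual worlds apart. Section 5 gives matching lower bounds, and section 6 applies the results to random environments.

## 2 Preliminaries

### 2.1 Structural causal models for sequential decisions

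We use the usual SCM of a Markov decision process [3]. There is a finite state space $\mathcal S$ of size $n\ge2$, a finite action set and a fixed initial state $S_0$. An SCM $\mathcal M$ specifies
$$S_{t+1}=f(S_t,A_t,E_t),$$
where the noise variables $E_t$ are i.i.d. It induces transition probabilities $p(s'\mid s,a)$. The agent's policy $\rho$ may depend on the observed history and on independent randomness. The user's utility is $U=\sum_{t=0}^{T-1}r(S_t,A_t)$. We call a quantity *factual* if it can be computed from $p$, $r$ and the policy.

Fix a default policy $\bar a(s)$, with rewards $\bar r(s)=r(s,\bar a(s))\in[0,1]$. It defines i.i.d. random maps
$$F_t(s)=f(s,\bar a(s),E_t),\qquad F_{i:j}=F_{j-1}\circ\dots\circ F_i .$$
We assume that the *default kernel* $P(s,s')=\Pr(F_0(s)=s')$ is irreducible and aperiodic, with stationary distribution $\pi$. It is *memoryless* if every row equals $\pi$.

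Write $\|\cdot\|$ for the total variation norm, normalised as half the $\ell_1$ norm. The mixing time $\tau$ is the least $t$ such that any two rows of $P^t$ are within distance $1/2$. For distributions $\mu,\mu'$,
$$\|(\mu-\mu')P^j\|\le2^{-\lfloor j/\tau\rfloor}\|\mu-\mu'\|,\qquad \|\mu-\pi\|\le2\tau\|\mu P-\mu\|. \tag{1}$$
The first inequality is the standard contraction bound [4]. The second follows from it because $\mu-\pi=\sum_{j\ge0}(\mu-\mu P)P^j$.

### 2.2 Harm over a trajectory

The counterfactual trajectory is $\bar S_t=F_{0:t}(S_0)$, and its utility is $\bar U=\sum_{t<T}\bar r(\bar S_t)$. We apply the definitions of [1] with the whole trajectory as the outcome. Write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

**Definition 1 (Harm and harm-penalized utility [1]).** The expected harm of $\rho$ is
$$H(\rho;\mathcal M)=\mathbb E\,(U-\bar U)_- .$$
For harm aversion $\lambda>0$, its expected harm-penalized utility (HPU) is $\mathbb EU-\lambda H(\rho;\mathcal M)$.

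An *intervention* is a step at which $A_t\ne\bar a(S_t)$.

**Example 1: condition 1.** If the default mechanism is $S_{t+1}=E_t$, the treatment changes only tomorrow and causes no harm.

Now colour good and bad days red, and fair days blue. Let a fair coin decide whether tomorrow has the same colour as today. Let an independent draw make a red day good with probability $0.8$. This SCM has the same transition probabilities. With probability $1/2$ the treatment turns a blue day red, and the two worlds then have opposite colours forever. Their daily utility differences are independent, and equal $+1$ and $-1$ with probability $0.4$ each. By the central limit theorem, $H/\sqrt T$ tends to approximately $0.18$.

## 3 The factual part of harm

Let $v_t=\sum_{j=0}^{T-t-1}P^j\bar r$ be the value function of the default policy, with $v_T=0$.

**Definition 2 (Total advantage and meeting time).** The total advantage of a trajectory is
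$$G=\sum_{t<T}\Big(r(S_t,A_t)+\sum_{s'}p(s'\mid S_t,A_t)\,v_{t+1}(s')-v_t(S_t)\Big).$$
The meeting time of an SCM is
$$\Theta(\mathcal M)=\max_{x,y}\ \mathbb E\,\inf\{t\ge0:F_{0:t}(x)=F_{0:t}(y)\}.$$

Only interventions contribute to $G$, and its distribution is factual. The meeting time is not factual. Splitting the return into advantages and luck, as in [5, 6], answers Question 1.

**Theorem 1 (Factual approximation).** *If $\rho$ makes at most $K$ interventions in expectation, with $K>0$, then*
$$\big|H(\rho;\mathcal M)-\mathbb E\,G_-\big|\le\tau\sqrt{\min\{T,\ K(1+\Theta(\mathcal M))\}}.$$
*For memoryless $P$, the factor $\tau$ can be replaced by $1/2$.* (Proof: Appendix A.)

We call the left side the *hidden harm*. To bound it independently of $T$ from data alone, we need a bound on $\Theta(\mathcal M)$ that holds for every SCM with the observed kernel.

## 4 Imbalance limits hidden harm

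A *$k$-colouring* is a surjection $c:\mathcal S\to\{1,\dots,k\}$. A *transversal* is a set $Y$ containing exactly one state of each colour, and $u_Y$ denotes the uniform distribution on $Y$. For a distribution $\mu$, let
$$\operatorname{bias}_c(\mu)=\frac12\sum_{i=1}^k\Big|\mu(c^{-1}(i))-\frac1k\Big|.$$

**Definition 3 (Imbalance).** The imbalance of the stationary distribution and the imbalance of the kernel are
$$\delta(\pi)=\min_{c}\ \operatorname{bias}_c(\pi),\qquad
\Delta(P)=\min_{c,Y}\Big\{\|\mathbb Eu_Y-\pi\|+\mathbb E\operatorname{bias}_c(u_YP)\Big\}.$$
Here $c$ ranges over colourings with at least two colours, and $Y$ ranges over random transversals of $c$.

Both quantities are factual, and $\delta(\pi)=0$ exactly when the states split into two or more groups of equal probability. Since $\operatorname{bias}_c(\mathbb Eu_Y)=0$, we have $\delta(\pi)\le\Delta(P)\le2$. The refinement $\Delta(P)$ will matter in section 6.

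**Theorem 2 (Coalescence in every SCM).** *There is an absolute constant $C$ such that, in every SCM with default kernel $P$, the expected time until $F_{0:t}$ is a constant map is at most*
$$\frac{n^{C\log n}\,\tau}{\Delta(P)}\ \le\ \frac{n^{C\log n}\,\tau}{\delta(\pi)}.$$
*In particular, this bounds $\Theta(\mathcal M)$.* (Proof: Appendix B.)

The theorem assumes no monotonicity or stability of the mechanism, and no lower bound on the probabilities of noise states. The difficulty is that an SCM can merge trajectories on many different time scales, and the groups that merge can be random. The proof finds a range of times over which little merging occurs. From that range it extracts a deterministic colouring, together with a set of trajectories that keep distinct colours for a long time. Such trajectories must occupy the colours equally, which forces the imbalance to be small.

Theorems 1 and 2 together answer Question 2.

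**Corollary 1 (A horizon-free guarantee).** *For an absolute constant $C'$, let*
$$\varepsilon=n^{C'\log n}\,\tau^{3/2}\sqrt{\min\{T,\ K/\Delta(P)\}}.$$
*In every SCM, every policy with at most $K$ expected interventions has hidden harm at most $\varepsilon$. Within any class of such policies, a maximizer of the factual objective $\mathbb E[U-\lambda G_-]$ has expected HPU within $2\lambda\varepsilon$ of the best in the class.*

The second statement holds because the two objectives differ by at most $\lambda\varepsilon$ on each policy. The factual objective uses a value function learned in the current environment, but needs no counterfactual inference.

When $\Delta(P)>0$, the hidden harm per intervention is $O(K^{-1/2})$, however far apart the interventions are. Suppose a policy makes $K$ interventions, each with advantage at least $g>0$. It then improves the expected HPU by at least $gK-O(\lambda\sqrt K)$. This is positive beyond a value of $K$ that depends on neither the horizon nor the SCM.

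**Example 2: condition 2.** Here $\delta(\pi)=1/15$, and the effect can be seen by hand. For a pair $b$ of distinct states, let $m_b$ be the probability that $F_0$ merges it. On average $F_0$ sends $1.2$ states to "good", so $\sum_bm_b\ge0.2$. A pair $a$ moves to a given pair $b$ unless it merges or one of its members moves to the state outside $b$. It therefore moves to $b$ with probability at least $0.2-m_a$.

Follow two trajectories. Let $V_b(t)$ be the expected number of steps before $t$ at which they occupy the pair $b$, and let $V(t)=\sum_bV_b(t)$. They merge at most once, so $\sum_bm_bV_b(t)\le1$ for all $t$. Hence $V_b(t+1)\ge0.2V(t)-1$ for every $b$, and so
$$1\ge0.2\,(0.2V(t)-1).$$
Thus $\Theta\le30$ in every SCM. The treatment has $G=0.6$, so Theorem 1 gives $H\le\sqrt{31}/2<2.8$.

This bound cannot be obtained by constraining each counterfactual transition separately. Give the unordered pairs {good, fair}, {good, bad} and {fair, bad} probabilities $0.4$, $0.4$ and $0.2$, and order the chosen pair at random. This coupling has the correct marginals, and repeating it keeps two worlds apart forever, with harm of order $\sqrt T$. For any one pair of current states, some SCM realises this coupling. No SCM realises it for all three pairs. Harm compares only two worlds, but here it is limited by the need to define a third.

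## 5 Counterfactual knowledge is necessary near balance

A *placebo* is an additional action with the same rewards and transition probabilities as the default. A policy whose only interventions are placebos has $G=0$, so all of its harm is hidden.

**Theorem 3 (Matching lower bound).** *Let $\pi$ be any distribution with full support, let $P$ be memoryless with rows $\pi$, and let $\sigma^2=\operatorname{Var}_\pi(\bar r)$. There are two SCMs $\mathcal M_0,\mathcal M_1$, each with default kernel $P$ and a placebo, with the following property. For all integers $1\le K<T$, some policy $\rho$ that uses the placebo $K$ times satisfies*
$$H(\rho;\mathcal M_0)=0,\qquad H(\rho;\mathcal M_1)\ge\frac{\sigma^2}{23}\sqrt{\min\{T,\ K/\delta(\pi)\}}.$$
(Proof: Appendix C.)

A memoryless kernel has $\tau=1$. Corollary 1 and Theorem 3 therefore answer Question 3 for these kernels. The largest hidden harm has order $\sqrt{\min\{T,K/\delta(\pi)\}}$, up to factors that depend only on $n$ and $\sigma^2$.

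The lower bound also applies to decisions. Let $h=H(\rho;\mathcal M_1)$, and attach to the $K$ placebos a total reward $g=\lambda h/(2+\lambda)$. Relative to the default, $\rho$ now has expected HPU $g$ in $\mathcal M_0$, and at most $g-\lambda(h-g)=-g$ in $\mathcal M_1$. Any factual rule for choosing between $\rho$ and the default, even a randomized one, loses at least $g/2$ in one of the two models.

For a general kernel we do not determine the exact order in all parameters. However, the dependence on the horizon has no intermediate regime.

**Theorem 4 (Dichotomy).** *Every default kernel $P$ satisfies exactly one of the following.*

1. *$\Theta(\mathcal M)$ is bounded over all SCMs with default kernel $P$. Hidden harm is then $O(\sqrt K)$, uniformly in the horizon and the SCM.*
2. *There are an initial state and two SCMs with default kernel $P$ such that, for all $\bar r$ outside a proper linear subspace, a single placebo causes harm $0$ in one SCM and $\Omega(\sqrt T)$ in the other.*

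(Proof: Appendix D.)

By Theorem 2, the second case requires $\Delta(P)=0$.

## 6 Illustration: random environments

How small is the imbalance in a typical environment? First take a memoryless kernel, with $\pi$ proportional to $n$ independent uniform numbers $w_i\in[0,1]$. The median of $\min_\pm|\sum_i\pm w_i|$ has order $\sqrt n\,2^{-n}$ [7]. So $\delta(\pi)=O(2^{-n})$ with probability at least $1/2-o(1)$. By Theorem 3, one placebo can then cause harm $\Omega(\sigma^22^{n/2})$ at long horizons.

The situation changes when the rows of the kernel are drawn separately, because $\Delta(P)$ is small only if many different sets of rows are balanced at once.

**Theorem 5 (Random kernels).** *Let the rows of $P$ be independent and uniform on the probability simplex. Then $\Delta(P)>0$ almost surely. With probability $1-O(1/n)$, we have $\Delta(P)\ge n^{-13}/2$ and $\tau\le n^3$. On this event every SCM with default kernel $P$ coalesces in expected time $n^{O(\log n)}$, and hidden harm is at most $n^{O(\log n)}\sqrt K$ at every horizon.* (Proof: Appendix E.)

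Thus an environment whose statistics show no dependence on the past can hide exponentially more harm than a typical environment whose statistics do.

## 7 Related work

The harm-averse Bellman equation proposed in [1] adds up one-step harms, each evaluated from the factual state. It charges nothing while the agent follows the default, and so does not measure the delayed effects studied here. Sharp counterfactual bounds are known for a single binary decision [8] and for individual transitions of a Markov decision process [9]. Haugh and Singal [10] bound counterfactuals over finite horizons by optimizing over SCMs. We know of no earlier horizon-free bound on harm that holds over all SCMs.

The qualitative principle behind Theorem 2 is that trajectories can stay apart forever only if the stationary distribution splits evenly. This is due to Friedman [11], in the language of road colourings; see Yano [12] for a probabilistic treatment. Those arguments concern exact non-coalescence and give no rate. Our contribution is the bound that is uniform over SCMs and has the optimal dependence on the imbalance.

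Grimmett and Holmes [13, 14] study which random-map representations of a chain coalesce. They show that all of them do if some state has stationary probability above $1/2$, and ask whether all of them do for almost every kernel [14, Open problem 3.8]. Theorem 5 gives a positive answer together with a time bound. The answer without the time bound can also be deduced from Friedman's argument. Forward and backward coalescence times have the same distribution, so Theorem 2 also bounds the coalescence time in coupling from the past [15] for every choice of update rule.

## 8 Conclusion

The harm of a single action can keep growing long after its statistical effects have vanished. We have shown that in a finite Markov environment this requires an exact balance among the stationary probabilities. Away from balance, a factual objective approximates the harm-penalized utility at every horizon. Its error grows as the inverse square root of the imbalance, and no factual method can improve this order in general. Appendix F discusses the assumptions and what remains open.

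## References

[1] J. G. Richens, R. Beard and D. H. Thompson. Counterfactual harm. *NeurIPS*, 2022. arXiv:2204.12993.

[2] A. Mogensen and W. MacAskill. The paralysis argument. *Philosophers' Imprint* 21(15), 2021.

[3] M. Oberst and D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*, 2019.

[4] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

[5] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[6] H.-R. Pan and B. Schölkopf. Skill or luck? Return decomposition via advantage functions. *ICLR*, 2024.

[7] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 1986.

[8] J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.* 28, 2000.

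[9] J. Lally, M. Kazemi and N. Paoletti. Robust counterfactual inference in Markov decision processes. *AAMAS*, 2026. arXiv:2502.13731.

[10] M. Haugh and R. Singal. Counterfactual analysis in dynamic latent state models. *ICML*, 2023.

[11] J. Friedman. On the road coloring problem. *Proc. Amer. Math. Soc.* 110, 1990.

[12] K. Yano. Random walk in a finite directed graph subject to a road coloring. arXiv:1005.0079.

[13] G. R. Grimmett and M. Holmes. Non-coupling from the past. In *In and Out of Equilibrium 3*, 2021. arXiv:1907.05605.

[14] G. R. Grimmett and M. Holmes. Coalescence in Markov chains. arXiv:2510.13572, version of March 2026.

[15] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 1996.

[16] B. Morris and Y. Peres. Evolving sets, mixing and heat kernel bounds. *Probab. Theory Related Fields* 133, 2005.

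[17] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.

[18] K. Culik, J. Karhumäki and J. Kari. A note on synchronized automata and road coloring problem. *Int. J. Found. Comput. Sci.* 13, 2002.

# Appendices

## A

This appendix proves Theorem 1. Let $\mathcal F_t$ be generated by the agent's randomness and $E_0,\dots,E_{t-1}$. Put
$$D_t=v_{t+1}(S_{t+1})-\mathbb E[v_{t+1}(S_{t+1})\mid\mathcal F_t],$$
and define $\bar D_t$ in the same way from $\bar S_{t+1}$. Telescoping gives
$$U-v_0(S_0)=G+\sum_{t<T}D_t,\qquad \bar U-v_0(S_0)=\sum_{t<T}\bar D_t.$$
Thus $U-\bar U=G+M$, where $M=\sum_t(D_t-\bar D_t)$ is a sum of martingale differences. Since $x_-=(|x|-x)/2$ and $\mathbb EM=0$,
$$|H-\mathbb EG_-|=\tfrac12\big|\mathbb E|G+M|-\mathbb E|G|\big|\le\tfrac12\sqrt{\mathbb EM^2}.$$

By (1), each $v_t$ takes values in an interval of length $2\tau$. So $D_t$ and $\bar D_t$ have conditional variances at most $\tau^2$. For memoryless $P$ the interval has length $1$, and the variances are at most $1/4$. Moreover, $D_t=\bar D_t$ whenever $(S_t,A_t)=(\bar S_t,\bar a(\bar S_t))$. If $Q$ counts the other steps, then $\mathbb EM^2\le4\tau^2\,\mathbb EQ$, and $\mathbb EM^2\le\mathbb EQ$ in the memoryless case.

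Clearly $Q\le T$. Suppose a counted step $t$ is not an intervention. Then there is a last intervention $j<t$, and $F_{j+1:t}$ does not merge $S_{j+1}$ and $\bar S_{j+1}$. Given $\mathcal F_{j+1}$, the expected number of such $t$ for a given $j$ is at most $\Theta$. Hence $\mathbb EQ\le K(1+\Theta)$. ∎

## B

This appendix proves Theorem 2. Fix the parameters
$$N=250n^4,\quad \xi=1/N,\quad w=\tau\lceil\log_2N\rceil,\quad m=\lceil12\ln N\rceil,\quad L=2N\cdot3^{m+2}.$$
Then $L=n^{O(1)}$. By (1), every row of $P^j$ is within $\xi$ of $\pi$ when $j\ge w$.

A *class* of a map is a nonempty preimage of a point, and its *mass* is its probability under $\pi$. Draw $X_0\sim\pi$ independently of the maps, and put $X_t=F_{0:t}(X_0)$. Let $Z_t$ be the mass of the class of $F_{0:t}$ that contains $X_0$, and let $q_t=\mathbb EZ_t$. Equivalently, $q_t$ is the probability that $F_{0:t}$ merges two independent draws from $\pi$. Classes only grow with time, so $Z_t$ and $q_t$ are nondecreasing, and $1/n\le q_t\le1$.

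The first lemma shows that any spread in the class masses makes $q_t$ grow. It uses the fact that taking preimages preserves expected mass, as in [11] and in the theory of evolving sets [16].

**Lemma 1.** *For all integers $s,t\ge0$,*
$$q_{s+w+t}\ge\mathbb E\max\{Z_t,q_s\}-\xi.$$

*Proof.* Put $a=s+w$. Let $Z'$ be the mass of the class of $F_{a:a+t}$ that contains $X_a$. By stationarity, $Z'$ has the law of $Z_t$. Let $\mathcal E=\{Z'>q_s\}$.

Condition on $F_{a:a+t}$, and let $B$ be one of its classes. The variable $W=\pi(F_{0:a}^{-1}(B))$ has mean $\pi(B)$. Given all the maps, the event $X_a\in B$ has probability $W$, and on this event $Z_{a+t}=W$. Therefore
$$\mathbb E\big[Z_{a+t}\mathbf 1_{X_a\in B}\mid F_{a:a+t}\big]=\mathbb E[W^2\mid F_{a:a+t}]\ge\pi(B)^2.$$
Summing over the classes with $\pi(B)>q_s$ and averaging gives
$$\mathbb E[Z_{a+t}\mathbf 1_{\mathcal E}]\ge\mathbb E[Z'\mathbf 1_{\mathcal E}].$$

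Next condition on $X_0,F_0,\dots,F_{s-1}$, which determine $Z_s$. Then $X_a$ has law $P^w(X_s,\cdot)$ and is independent of $F_{a:a+t}$. So the conditional probability of $\mathcal E^c$ is at least $\Pr(\mathcal E^c)-\xi$. As $Z_{a+t}\ge Z_s$,
$$\mathbb E[Z_{a+t}\mathbf 1_{\mathcal E^c}]\ge q_s\Pr(\mathcal E^c)-\xi.$$
Adding the last two displays proves the lemma. ∎

The second lemma shows that if $q_t$ grows slowly over a long range of times, then the number of surviving trajectories stalls at a definite integer.

**Lemma 2.** *Suppose $t_0\ge w$ and $q_{Lt_0}\le\frac54q_{t_0}$. Put $t=3^mt_0$. There are an integer $k\ge1$ and a set $Y$ of $k$ states such that*
$$\Pr\big(|F_{0:3t}(\mathcal S)|\le k\big)\ge\frac13,\qquad \Pr\big(|F_{0:8t}(Y)|<k\big)\le\frac1{20n^2}. \tag{2}$$

*Proof.* Write $q=q_{t_0}$ and $t_1=9t$, so that $Lt_0=2Nt_1$.

*Step 1: large classes are rare.* For $0\le j<N$, apply Lemma 1 to the times $2jt_1$ and $t_1$. Since $w\le t_1$ and $q_{2jt_1}\le\frac54q$,
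$$q_{2(j+1)t_1}-q_{2jt_1}\ge\mathbb E\big(Z_{t_1}-\tfrac54q\big)_+-\xi.$$
The left sides sum to at most $1$, so $\mathbb E(Z_{t_1}-\frac54q)_+\le2\xi$.

Let $\mathcal B$ be the event that $F_{0:t_1}$ has a class of mass greater than $\frac32q$. Given the maps, $X_0$ falls in such a class with probability at least $\frac32q$. Hence $\Pr(\mathcal B)\cdot\frac32q\cdot\frac14q\le2\xi$. Using $q\ge1/n$, we obtain
$$\Pr(\mathcal B)\le\beta:=6n^2\xi.$$

*Step 2: small classes disappear.* Call a class *light* if its mass is at most $\frac34q$, and *heavy* otherwise. Let $\ell_s=\Pr(Z_s\le\frac34q)$, the expected total mass of the light classes of $F_{0:s}$. Outside $\mathcal B$, no two heavy classes merge by time $t_1$.

For $s\le t_1$, let $g(s)=q_{t_1}-q_s$. This is the probability that two independent draws from $\pi$ are merged at time $t_1$ but not at time $s$. Outside $\mathcal B$, one of the two must lie in a light class at time $s$. The other must share its class at time $t_1$, which has mass at most $\frac32q$. Therefore
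$$g(s)\le\beta+3q\ell_s. \tag{3}$$

For $t_0\le s\le t_1/3$, Lemma 1 and the relations $\mathbb EZ_s=q_s\ge q$ give
$$g(s)-g(3s)=q_{3s}-q_s\ge\mathbb E(q_s-Z_s)_+-\xi\ge\tfrac14q\ell_s-\xi. \tag{4}$$
Combining (3) and (4) yields
$$12\,g(3s)\le11\,g(s)+\beta+12\xi.$$
Iterating $m$ times from $s=t_0$ gives
$$g(t)\le(11/12)^m+\beta+12\xi\le\beta+13\xi.$$
Now (4) at $s=t$ gives
$$\ell_t\le4n(\beta+14\xi)\le38n^3\xi.$$

*Step 3: the number of survivors.* Let $k$ be an integer median of the number of heavy classes of $F_{0:t}$. For each state $x$, the point $F_{0:2t}(x)$ has law within $\xi$ of $\pi$ and is independent of $F_{2t:3t}$. So it falls in a light class of $F_{2t:3t}$ with probability at most $\ell_t+\xi$. If none of these $n$ points does so, then $|F_{0:3t}(\mathcal S)|$ is at most the number of heavy classes of $F_{2t:3t}$. Thus
$$\Pr\big(|F_{0:3t}(\mathcal S)|\le k\big)\ge\tfrac12-n(\ell_t+\xi)\ge\tfrac12-39n^4\xi\ge\tfrac13.$$
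In particular, $k\ge1$.

With probability at least $1/2$, the map $F_{0:t}$ has at least $k$ heavy classes. On this event choose $k$ of them by a fixed rule and take their $k$ images. If the independent map $F_{t:9t}$ merges two of these images, then $\mathcal B$ occurs. By averaging, some deterministic set $Y$ of size $k$ satisfies
$$\Pr\big(|F_{0:8t}(Y)|<k\big)\le2\beta\le\frac1{20n^2}. \qquad ∎$$

The error probabilities in (2) do not decrease with $t$. The third lemma nevertheless obtains an imbalance of order $1/t$.

**Lemma 3.** *If (2) holds for some $t\ge1$ and some set $Y$ of size $k\ge2$, then $\Delta(P)\le3\tau/t$.*

*Proof.* Call two states *remote* if $F_{0:3t}$ merges them with probability at most $1/(2n^2)$. The probability that it merges some remote pair is less than $1/4$. By (2), some realisation $c$ of $F_{0:3t}$ takes at most $k$ values and separates every remote pair. Fix this deterministic map $c$.

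Let $\zeta$ be the first $j\ge0$ at which $c\circ F_{0:j}$ is not injective on $Y$. At time $\zeta$, two trajectories started in $Y$ are at states that are equal or not remote. By the strong Markov property, they are together $3t$ steps later with probability at least $1/(2n^2)$. So
$$\frac{\Pr(\zeta\le t)}{2n^2}\le\Pr\big(|F_{0:8t}(Y)|<k\big)\le\frac1{20n^2},$$
and $\Pr(\zeta\le t)\le1/10$. The event $\zeta=0$ is deterministic, so it does not occur. Hence $c$ takes exactly $k$ values, and we regard it as a $k$-colouring.

For $j<\zeta$, the set $Y_j=F_{0:j}(Y)$ is a transversal. Put $z=\mathbb E\min\{\zeta,t\}\ge0.9t$, and let $Y^*$ be a random transversal with law
$$\frac1z\sum_{j<t}\Pr(Y_j\in\cdot\,,\ \zeta>j).$$
We bound the two terms of $\Delta(P)$ for the pair $(c,Y^*)$.

Let $u_j$ be the image of the distribution $u_Y$ under $F_{0:j}$. Then $u_j=u_{Y_j}$ for $j<\zeta$, and
$$\mathbb E[u_{j+1}\mid F_0,\dots,F_{j-1}]=u_jP.$$
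For $\mu=\mathbb Eu_{Y^*}$, telescoping gives
$$\mu P-\mu=\frac1z\,\mathbb E\sum_{j<\min\{\zeta,t\}}(u_{j+1}-u_j)=\frac{\mathbb Eu_{\min\{\zeta,t\}}-u_0}{z}.$$
By (1), $\|\mu-\pi\|\le2\tau/z$.

The function $\operatorname{bias}_c$ is convex, is at most $1$, and vanishes at $u_{j+1}$ when $\zeta>j+1$. So on the event $\zeta>j$,
$$\operatorname{bias}_c(u_jP)\le\Pr(\zeta=j+1\mid F_0,\dots,F_{j-1}).$$
Summing over $j<t$ gives $\mathbb E\operatorname{bias}_c(u_{Y^*}P)\le\Pr(\zeta\le t)/z$. Therefore
$$\Delta(P)\le\frac{2\tau+0.1}{0.9t}\le\frac{3\tau}t. \qquad ∎$$

*Proof of Theorem 2.* We may assume $\Delta(P)>0$. Put
$$t_*=\max\{w,\ \lfloor3\tau/\Delta(P)\rfloor+1\}.$$
Since $1/n\le q_t\le1$, there is an integer $0\le j\le\log_{5/4}n$ such that $t_0=L^jt_*$ satisfies $q_{Lt_0}\le\frac54q_{t_0}$. Apply Lemma 2. As $t\ge t_*>3\tau/\Delta(P)$, Lemma 3 forces $k=1$.

Each successive block of $3t$ maps therefore composes to a constant map with probability at least $1/3$, independently of the other blocks. The expected coalescence time is at most
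$$9t\le Lt_0\le L^{1+\log_{5/4}n}\,t_*.$$
Finally, $L=n^{O(1)}$, and $t_*=O(\tau\log n/\Delta(P))$ because $\Delta(P)\le2$. ∎

## C

This appendix proves Theorem 3, using an approximate version of the block measures of [13]. Write $\delta=\delta(\pi)$, and let $c$ be a $k$-colouring that attains it.

*The models.* By maximal coupling, there is a pair $(I,W)$ with $I$ uniform on $\{1,\dots,k\}$, $W\sim\pi$ and $\Pr(c(W)\ne I)=\delta$. Let $\nu_i$ be the law of $W$ given $I=i$. At each step the noise consists of a uniform permutation $\phi$ of the colours, states $W_i\sim\nu_i$ for $1\le i\le k$, and a state $W_0\sim\pi$, all independent.

In both SCMs the default action sends $s$ to $W_{\phi(c(s))}$, which has law $\pi$. In $\mathcal M_0$ the placebo does the same, so it causes no harm. In $\mathcal M_1$ the placebo sends every state to $W_0$.

*The policy.* Let
$$\ell=\min\big\{\lfloor(T-1)/K\rfloor,\ \lceil1/(4\delta)\rceil\big\},$$
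with $1/0=\infty$. Then $\frac14\min\{T,K/\delta\}\le K\ell\le T-1$. The policy uses the placebo at times $0,\ell,\dots,(K-1)\ell$. From now on we work in $\mathcal M_1$, and write $d_t=\bar r(S_t)-\bar r(\bar S_t)$.

*Second moments.* We claim that $\mathbb Ed_t^2\ge\sigma^2/4$ for $1\le t\le K\ell$. Immediately after a placebo the two states are independent draws from $\pi$, so $\mathbb Ed_t^2=2\sigma^2$. This settles the case $\ell=1$.

If $\ell\ge2$, then $\delta<1/4$. The two independent draws have different colours with probability at least $1-1/k-\delta\ge1/4$. Each later default step destroys this property with probability at most $2\delta$. So for each remaining $t$, the colours differ at time $t-1$ with probability at least
$$\tfrac14\big(1-2\delta(\ell-2)\big)\ge\tfrac18.$$
Given that they differ, the next states are $W_i$ and $W_j$ for a uniform ordered pair of distinct colours $i,j$. Each has law $\pi$. Their rewards have nonpositive covariance, since the colours are sampled without replacement and the two states are independent given $i,j$. The conditional mean of $d_t^2$ is thus at least $2\sigma^2$, which proves the claim.

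*The harm.* Given the past, the next ordered pair of states has an exchangeable law, and this law depends only on the time and the current unordered pair. Given the whole sequence of unordered pairs, the signs of the nonzero $d_t$ are therefore independent and uniform.

For independent uniform signs $\epsilon_t$, Khinchin's inequality [17] states that $\mathbb E|\sum_t\epsilon_ta_t|\ge(\frac12\sum_ta_t^2)^{1/2}$. Using this and $\sum_{t\le K\ell}d_t^2\le K\ell$,
$$H=\tfrac12\,\mathbb E\Big|\sum_{t<T}d_t\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_{t=1}^{K\ell}d_t^2\Big)^{1/2}\ge\frac{\sum_{t=1}^{K\ell}\mathbb Ed_t^2}{2\sqrt{2K\ell}}\ge\frac{\sigma^2\sqrt{K\ell}}{8\sqrt2}.$$
The theorem follows because $16\sqrt2<23$. ∎

## D

This appendix proves Theorem 4. The two cases exclude each other by Theorem 1.

The laws of $F_0$ that have kernel $P$ form a compact polytope. Suppose that under each of them every pair of states merges almost surely. Let $O_t$ be the set of laws under which every pair merges by time $t$ with probability greater than $1/2$. These sets are relatively open, increase with $t$ and cover the polytope. So one $O_t$ is the whole polytope, and $\Theta\le2t$ in every SCM. This is case 1.

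Otherwise, fix a law under which some pair fails to merge almost surely. Write $x\sim y$ if $x$ and $y$ merge almost surely; this is the stability relation of [18]. It is an equivalence relation with at least two classes, and every map in the support of $F_0$ preserves it.

Suppose that for every state, all of its possible successors were equivalent. Then the class of the next state would be a function of the class of the current state. Each row of each $P^t$ would be supported in one class, contradicting irreducibility and aperiodicity. Hence some state $s$ has two possible successors $x\not\sim y$.

Start at $s$ and use the placebo at time $0$. In the first SCM the placebo acts exactly as the default, and causes no harm. In the second it draws the next state from the current row of $P$, independently of $F_0$. With positive probability $(S_1,\bar S_1)=(x,y)$, and the chain of pairs later enters a recurrent class $\mathcal C$ disjoint from the diagonal.

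Solve $b-Pb=\bar r-\mathbb E_\pi\bar r$ with $\mathbb E_\pi b=0$. Up to a term bounded in $T$, the difference $U-\bar U$ equals the martingale
$$\sum_{t<T}\Big(b(S_{t+1})-b(\bar S_{t+1})-Pb(S_t)+Pb(\bar S_t)\Big).$$
Start the chain of pairs in $\mathcal C$. By the ergodic theorem and the martingale central limit theorem, this sum divided by $\sqrt T$ converges to a centred normal law. Its variance is the stationary average over $\mathcal C$ of the conditional variance of $b(S_{t+1})-b(\bar S_{t+1})$. This is a nonnegative quadratic form in $\bar r\in\mathbb R^{\mathcal S}$, so its zeros form a linear subspace.

If the form vanished identically, these conditional variances would vanish for every function $b$. The difference of the point masses at $S_{t+1}$ and $\bar S_{t+1}$ would then be determined by the current pair in $\mathcal C$. The two states are distinct, so $S_{t+1}$ itself would be determined. By irreducibility, every state is the first coordinate of some pair in $\mathcal C$. So $P$ would be deterministic, which is impossible for an irreducible aperiodic kernel with $n\ge2$.

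Outside a proper subspace, therefore, $\liminf_T\Pr(U-\bar U<-\sqrt T)>0$. This gives $H=\Omega(\sqrt T)$, which is case 2. ∎

## E

This appendix proves Theorem 5. Let $\mathcal A_\eta$ be the event that, for some colouring $c$ with $k\ge2$ colours, every state belongs to a transversal $Y$ with $\operatorname{bias}_c(u_YP)\le\eta$. We first show that
$$\Pr(\mathcal A_\eta)\le n^{3n+1}(2n^2\eta)^{n/2}\qquad\text{whenever }2n^2\eta\le1. \tag{5}$$

On $\mathcal A_\eta$ we can choose $J=\lceil n/k\rceil$ such transversals $Y_1,\dots,Y_J$, so that each $Y_j$ contains a state $y_j$ that lies in none of the earlier ones. Each of them satisfies
$$\Big|\sum_{y\in Y_j}P(y,c^{-1}(i))-1\Big|\le n\eta\qquad(1\le i\le k). \tag{6}$$

Fix $k$, $c$ and the transversals. Condition on the rows indexed by $(Y_1\cup\dots\cup Y_j)\setminus\{y_j\}$, which determine whether (6) holds for the earlier transversals. Then (6) confines the vector $(P(y_j,c^{-1}(i)))_{i<k}$ to a cube of side $2n\eta$. This vector has a Dirichlet density, equal to $(n-1)!/(n-k)!$ times a multinomial probability, and so bounded by $n^{k-1}$.

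All $J$ conditions therefore hold with probability at most $(2n^2\eta)^{(k-1)J}\le(2n^2\eta)^{n/2}$. There are at most $n$ values of $k$, at most $n^n$ colourings for each, and at most $n^{kJ}\le n^{2n}$ sequences of transversals. This proves (5).

Let $\pi_{\min}=\min_s\pi(s)$, and suppose $\Delta(P)\le\pi_{\min}/2$. Take a colouring and a random transversal $Y$ that attain $\Delta(P)$. Every state $s$ belongs to $Y$ with probability at least $\mathbb Eu_Y(s)\ge\pi_{\min}/2$. Hence $s$ belongs to some transversal with $\operatorname{bias}_c(u_YP)\le2\Delta(P)/\pi_{\min}$. Thus $\mathcal A_\eta$ holds for all $\eta\ge2\Delta(P)/\pi_{\min}$. Letting $\eta\to0$ in (5) shows that $\Delta(P)>0$ almost surely.

Each entry of $P$ is less than $x$ with probability at most $nx$. So with probability at least $1-1/n$, all entries are at least $n^{-4}$. In that case $\pi_{\min}\ge n^{-4}$, and any two rows are within distance $1-n^{-3}$, which gives $\tau\le n^3$. If also $\Delta(P)<n^{-13}/2$, then $\mathcal A_\eta$ holds for $\eta=n^{-9}$. By (5), this has probability at most $n(2/n)^{n/2}$. The remaining claims follow from Theorem 2 and Corollary 1. ∎

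## F

This appendix discusses the scope of the results.

The upper bounds require the state to be finite and fully observed, with i.i.d. noise and a mechanism that does not change over the horizon. An omitted state variable can matter even if it has no statistical relation to the rewards. For instance, appending an independent fair coin to the state makes $\delta(\pi)=0$. The guarantees are therefore relative to the chosen state space.

The imbalance $\delta$ is $1$-Lipschitz in total variation, so an estimate of $\pi$ with guaranteed error below $\delta(\pi)/2$ certifies that it is positive. Computing $\delta$ is a number partitioning problem.

The dependence on $T$, $K$ and $\delta(\pi)$ in Corollary 1 is optimal over kernels with a given stationary distribution. We do not claim that the bound is tight for every individual kernel. The constant in the factor $n^{O(\log n)}$ is large, and direct arguments such as Example 2 give much better numbers in small environments. This factor comes from examining $O(\log n)$ ranges of time, each polynomially longer than the last. We do not know whether it can be replaced by a polynomial in $n$.
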